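\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A dimension-free FitzGerald--Horn inequality]{On power thresholding of correlation matrices: a dimension-free FitzGerald--Horn inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entrywise powers are a standard way to suppress small correlations, but a noninteger power $\alpha$ preserves positivity of all $N\times N$ correlation matrices only if $\alpha\geq N-2$. We prove that the failure is exponentially small in the exponent, uniformly in size and rank. For $\alpha\geq3$ and every real correlation matrix $(m_{jk})$, the matrix $(|m_{jk}|^\alpha)$ is within $\mathcal O(\alpha^22^{-\alpha})$ of a correlation matrix in mean absolute error, and its least eigenvalue is at least $-\mathcal O(\alpha^22^{-\alpha})N$. Away from the even integers, both bounds are sharp up to a power of $\alpha$, already in rank two. We also find the sharp exponential rate for powers of complex correlation matrices.

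Consequently, a fixed amount of shrinkage toward the identity lowers the critical exponent from $N-2$ to $\log_2N+\mathcal O(\log\log N)$. For compact $K\subseteq[-1,1)$ with $\max K>1/2$, we determine to leading order the best tradeoff, among all entrywise maps vanishing on $K$, between the signal retained and the worst negative eigenvalue over correlation matrices of unrestricted rank.
\end{abstract}
\maketitle

\section{Introduction}
Let $M=(m_{jk})$ be an $N\times N$ correlation matrix. A common way to remove its small entries is to pass to $f[M]=(f(m_{jk}))$ for a function $f$ that is zero, or very small, near the origin. In {\bf power thresholding} one takes $f$ to be
\[
\phi_\alpha(t)=|t|^\alpha,\qquad \psi_\alpha(t)=\sgn(t)|t|^\alpha,\qquad\text{or}\qquad t_+^\alpha=\max(t,0)^\alpha .
\]
Such powers are used, for instance, to build gene co-expression networks \cite{ZH}. Since $f[M]$ need not be positive semidefinite, one may then apply {\bf shrinkage} in the manner of Ledoit and Wolf \cite{LW}, replacing it by $(1-\eta)f[M]+\eta I$.

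Damase and Pascoe \cite{DP} studied thresholding functions that need no such correction on matrices of a given rank and every size, and showed that these lose most of the linear signal. They also observed that shrinkage cannot rescue any other function, because by Schoenberg's theorem \cite{Sch} the weight $\eta$ must tend to $1$ as the size grows. This leaves a quantitative question: how large must the matrix be before shrinkage fails?

\begin{definition}\label{defect}
The {\bf defect} of $f:[-1,1]\to\R$ is
\[
\Delta(f)=\sup_{N}\ \sup_M\ \frac{-\lmin(f[M])}{N},
\]
where $M$ runs over the real $N\times N$ correlation matrices. For $f$ defined on the closed unit disk with $f(\bar\tau)=\overline{f(\tau)}$, we define $\Delta_{\C}(f)$ in the same way using Hermitian correlation matrices.
\end{definition}

\begin{remark}
The defect vanishes exactly when $f$ preserves positivity in all sizes. In general, for $f(1)=1$ and fixed $0<\eta<1$, shrinkage succeeds up to a size of order $1/\Delta(f)$ and no further; see Lemma \ref{shrink}.
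\end{remark}

For powers, exact positivity is well understood. FitzGerald and Horn \cite{FH} proved that $t^\alpha$, $\alpha>0$, preserves positivity of $N\times N$ matrices with nonnegative entries precisely when $\alpha$ is an integer or $\alpha\geq N-2$. By work of Bhatia and Elsner \cite{BE}, Hiai \cite{Hiai}, and Guillot, Khare and Rajaratnam \cite{GKR}, the same {\bf critical exponent} $N-2$ governs $\phi_\alpha$ and $\psi_\alpha$. When $N$ is in the thousands, this guarantee is of no practical use.

Our main result, Theorem \ref{main}, bounds the loss of positivity independently of size and rank. Together with the examples of Theorem \ref{polygon}, it gives
\begin{equation}\label{headline}
\frac{|\sin(\pi\alpha/2)|}{\pi(\alpha+2)^2}\,2^{-\alpha}\ \leq\ \Delta(\phi_\alpha)\ \leq\ 210\,\alpha^2\,|\sin(\pi\alpha/2)|\,2^{-\alpha}\qquad(\alpha\geq3).
\end{equation}
The rate $2^{-\alpha}$ also holds for $\psi_\alpha$ and $t_+^\alpha$. For the complex powers $\tau^{a-b}|\tau|^{2b}$, where $a\geq b\geq1$ and $a-b$ is an integer, Theorems \ref{main} and \ref{complexlower} give the rate $a^ab^b/(a+b)^{a+b}$. In each case the upper and lower bounds differ by a polynomial factor in the exponent, which we do not determine. The upper bounds come from an explicit correlation matrix close to $f[M]$.

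We draw two consequences. First, with shrinkage $0<\eta\leq1/2$, the critical exponent of $\phi_\alpha$ and $\psi_\alpha$ becomes
\[
\ell+\mathcal O(\log\ell),\qquad \ell=\min\{N,\log_2(N/\eta)\};
\]
see Theorem \ref{critical}. For $N=20{,}000$ and $\eta=0.1$, every $\alpha\geq36$ is safe, whereas the classical guarantee starts at $19{,}998$. Second, consider the problem from \cite{DP} of thresholding a compact set $K$, now with unrestricted rank and a small defect allowed. When $\max K>1/2$, Theorem \ref{optimal} shows that a truncated power is asymptotically optimal among all functions vanishing on $K$, and that the optimum depends only on $\max K$.

The other work on entrywise maps in fixed size that we know concerns exact positivity. Guillot and Rajaratnam \cite{GR} treat thresholding, the papers \cite{BGKP,KT} find preservers with negative coefficients, and Bouthat and Guillot \cite{BG} characterize preservers of matrices with positive entries. Complex powers are studied in \cite{GKR2}, and powers of Wishart matrices in \cite{Bas}. Our real examples are the matrices of \cite{BE,GKR}. We are not aware of a published bound on the negative eigenvalues that is exponentially small in $\alpha$ uniformly over correlation matrices.

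Such a bound cannot be obtained by approximating a power with an entrywise preserver of all sizes, since the error of that approximation can be of order $\alpha^{-2}$ (Remark \ref{unbiased}). We use instead a Gaussian embedding whose branch cut is chosen from the data, and control the effect of the cut with the Brascamp--Lieb inequality.

\section{Background}
\subsection{Kernel embeddings}
Inner products are linear in the first variable. Correlation matrices are the Gram matrices of unit vectors. In particular, if $\xi_1,\dots,\xi_N$ are complex random variables with $\E|\xi_j|^2=1$, then $(\E\,\xi_j\bar\xi_k)$ is a correlation matrix. The real part of a correlation matrix is a real correlation matrix.

A {\bf standard complex Gaussian vector} $g\in\C^n$ has density $\pi^{-n}e^{-|g|^2}$. For unit vectors $x,y$ and $c\geq0$,
\[
\E\,\langle x,g\rangle\overline{\langle y,g\rangle}=\langle x,y\rangle,\qquad \E\,|\langle x,g\rangle|^{2c}=\Gamma(c+1).
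\]
For an integer $c$, Wick's formula shows that $x\mapsto\langle x,g\rangle^c/\sqrt{c!}$ embeds the kernel $\langle x,y\rangle^c$. Random embeddings of integer powers are standard in machine learning; see for example \cite{KK}.

\subsection{Shrinkage and the defect}
The following lemma holds in both the real and the complex setting.
\begin{lemma}\label{shrink}
Let $f(1)=1$, $0\leq\eta<1$ and $N\geq2$. Consider the assertion that $(1-\eta)f[M]+\eta I$ is positive semidefinite for all $N\times N$ correlation matrices $M$. It holds if $(1-\eta)N\Delta(f)\leq\eta$, and it implies $(1-\eta)(N-1)\Delta(f)\leq1$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, let $M'$ be a correlation matrix of any size $N'$, and let $v$ be a vector with $\|v\|_1=1$. Draw indices $J_1,\dots,J_N$ independently with probabilities $|v_j|$, and put $M=(m'_{J_rJ_s})_{r,s}$. Evaluate the form $(1-\eta)f[M]+\eta I$ at the vector $(v_{J_r}/|v_{J_r}|)_r$ and take expectations:
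\[
0\leq N+N(N-1)(1-\eta)\,v^*f[M']v .
\]
Since $1=\|v\|_1^2\leq N'\|v\|_2^2$, the claim follows.
\end{proof}

\subsection{The Brascamp--Lieb inequality}
We use the geometric form of the inequality of \cite{BL}, due to Ball \cite{Ball} in rank one and Barthe \cite{Barthe} in general.
\begin{theorem}[Geometric Brascamp--Lieb inequality]\label{BLthm}
Let $B_k:\R^D\to\R^{D_k}$ be linear maps and $c_k>0$, with $B_kB_k^*=I$ and $\sum_kc_kB_k^*B_k=I$. If $G$ is a standard Gaussian vector in $\R^D$ and the functions $h_k\geq0$ are measurable, then
\[
\E\prod_kh_k(B_kG)^{c_k}\leq\prod_k\big(\E\,h_k(B_kG)\big)^{c_k}.
\]
\end{theorem}
This follows from the usual statement for Lebesgue measure on multiplying each $h_k$ by the Gaussian density. It applies to complex linear maps and complex Gaussians by identifying $\C$ with $\R^2$.

\subsection{Classical formulas}
Let $I_c(y)=\sum_{k\geq0}(y/2)^{c+2k}/(k!\,\Gamma(c+k+1))$ be the modified Bessel function. Schl\"afli's formula \cite[\S6.22]{Watson} states that, for $c>0$ and $y\geq0$,
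\begin{equation}\label{schlafli}
\int_{-\pi}^\pi e^{ic\theta+y\cos\theta}\,d\theta=2\pi I_c(y)+2\sin(\pi c)\int_0^\infty e^{-y\cosh v-cv}\,dv .
\end{equation}
For $l=\alpha+2s$ with $\alpha,s>0$, Cauchy's cosine integral and the reflection formula give
\begin{equation}\label{cauchy}
\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^\alpha\theta\,\cos l\theta\,d\theta
=\frac{2^{-\alpha}\,\Gamma(\alpha+1)}{\Gamma(1+\alpha+s)\Gamma(1-s)}
=\frac{\sin\pi s}{\pi2^\alpha}\int_0^1u^{s-1}(1-u)^\alpha du .
\end{equation}
We use Stirling's formula in the form
\begin{equation}\label{stirling}
\sqrt{2\pi c}\,(c/e)^c\leq\Gamma(c+1)\leq\sqrt{2\pi c}\,(c/e)^c\,e^{1/(12c)}\qquad(c>0).
\end{equation}

\section{Gaussian embeddings and the principal branch}
In this section and the next, $a\geq b\geq1$ are real numbers and $d=a-b$ is an integer. We put
\[
f_{a,b}(\tau)=\tau^d|\tau|^{2b},\qquad \alpha=a+b,\qquad \sigma=|\sin\pi a|=|\sin\pi b|,\qquad\Lambda=\frac{a^ab^b}{\alpha^\alpha}.
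\]
By the weighted arithmetic-geometric mean inequality,
\begin{equation}\label{amgm}
u^av^b\leq\Lambda\,(u+v)^\alpha\qquad(u,v\geq0),
\end{equation}
and in particular $\Lambda\geq2^{-\alpha}$. We write $[\theta]$ for the representative of $\theta\in\R/2\pi\mathbb Z$ in $(-\pi,\pi]$.

We first describe the phase of a product of two correlated Gaussians. Let $z,w$ be jointly standard complex Gaussians with $\E\,z\bar w=t\in[0,1)$, and write $z\bar w=Re^{i\Theta}$ with $\Theta\in(-\pi,\pi]$. For $c\geq0$, let $p_c$ be the density of the measure $B\mapsto\E[R^c1_{\{\Theta\in B\}}]/\Gamma(c+1)$. Thus $p_0$ is a probability density.

\begin{lemma}\label{phase}
The function $p_c$ is even, and
\begin{equation}\label{phasebound}
p_c(\theta)\leq(c+1)\Big(\frac{1+t\cos\theta}{2}\Big)^cp_0(\theta).
\end{equation}
For $c\geq1$, the number $J_c=\int_{-\pi}^\pi e^{ic\theta}p_c(\theta)\,d\theta$ satisfies
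\begin{equation}\label{Jbound}
|J_c-t^c|\leq|\sin\pi c|\Big(\frac{1-t}{2}\Big)^c .
\end{equation}
\end{lemma}
\begin{proof}
The joint density of $(z,w)$ is
\[
\frac1{\pi^2(1-t^2)}\exp\Big(-\frac{|z|^2+|w|^2-2t\operatorname{Re}z\bar w}{1-t^2}\Big).
\]
In polar coordinates, after scaling both radii by $\sqrt{1-t^2}$, this gives
\begin{equation}\label{pc}
p_c(\theta)=\frac{2(1-t^2)^{c+1}}{\pi\Gamma(c+1)}\int_0^\infty\!\!\int_0^\infty(rs)^{c+1}e^{-r^2-s^2+2trs\cos\theta}\,dr\,ds .
\end{equation}
Substitute $r=\sqrt q\,e^{v/2}$ and $s=\sqrt q\,e^{-v/2}$, so that $dr\,ds=\frac12dq\,dv$, and integrate in $q$:
\[
p_c(\theta)=\frac{c+1}{\pi}\int_{-\infty}^\infty\frac{(1-t^2)^{c+1}}{\big(2(\cosh v-t\cos\theta)\big)^{c+2}}\,dv .
\]
With $u=t\cos\theta$ we have
\[
\frac{1-t^2}{2(\cosh v-u)}\leq\frac{1-u^2}{2(1-u)}=\frac{1+u}2 ,
\]
which proves \eqref{phasebound}.

To compute $J_c$, insert \eqref{schlafli} with $y=2trs$ into \eqref{pc}. We integrate the Bessel series term by term, using $\int_0^\infty r^{2c+2k+1}e^{-r^2}dr=\Gamma(c+k+1)/2$. Its contribution is
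\[
t^c(1-t^2)^{c+1}\sum_{k\geq0}\frac{\Gamma(c+k+1)}{k!\,\Gamma(c+1)}\,t^{2k}=t^c .
\]
The last term of \eqref{schlafli} is at most $2|\sin\pi c|\,e^{-y}/c$ in absolute value, so it contributes at most $2|\sin\pi c|\,p_c(\pi)/c$. The density $p_0$ is smallest at $\pi$, so $p_0(\pi)\leq1/(2\pi)$. Now \eqref{phasebound} gives \eqref{Jbound}, because $(c+1)/(\pi c)\leq1$.
\end{proof}

Let $g,g'$ be independent standard complex Gaussian vectors in $\C^n$. For a unit vector $x$, put $z(x)=\langle x,g\rangle$ and $z'(x)=\langle x,g'\rangle$, and define
\begin{equation}\label{xi}
\xi(x)=\frac{z(x)^d\,|z(x)z'(x)|^b}{\sqrt{\Gamma(a+1)\Gamma(b+1)}},\qquad
\omega(x)=\arg\big(z(x)\overline{z'(x)}\big).
\end{equation}
Then $\E|\xi(x)|^2=1$. The {\bf principal kernel} is
\[
Q(x,y)=\E\,\xi(x)\overline{\xi(y)}\,e^{ib[\omega(x)-\omega(y)]}.
\]

\begin{lemma}\label{principal}
For all unit vectors $x,y\in\C^n$,
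\[
|Q(x,y)-f_{a,b}(\langle x,y\rangle)|\leq3\alpha^2\sigma\Lambda .
\]
\end{lemma}
\begin{proof}
Multiplying $x$ by a unimodular scalar $\zeta$ multiplies both terms by $\zeta^d$. Hence we may assume that $\langle x,y\rangle=t\in[0,1]$. If $t=1$, both terms equal $1$. If $t<1$, the products $z(x)\overline{z(y)}$ and $z'(x)\overline{z'(y)}$ are independent copies of $Re^{i\Theta}$, and $\omega(x)-\omega(y)$ is the difference of their arguments. Therefore
\[
Q(x,y)=\int_{-\pi}^\pi\!\int_{-\pi}^\pi e^{id\theta+ib[\theta-\theta']}\,p_a(\theta)p_b(\theta')\,d\theta\,d\theta' .
\]
Removing the bracket turns this integral into $J_aJ_b$. Doing so changes the exponential only where $|\theta-\theta'|\geq\pi$, and there by at most $|e^{2\pi ib}-1|=2\sigma$. On that set $|\theta|+|\theta'|\geq\pi$, so $\cos\theta+\cos\theta'\leq0$. By \eqref{phasebound} and \eqref{amgm}, we then have
\[
p_a(\theta)p_b(\theta')\leq(a+1)(b+1)\Lambda\,p_0(\theta)p_0(\theta').
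\]
It follows that $|Q(x,y)-J_aJ_b|\leq2(a+1)(b+1)\sigma\Lambda$. Also, by \eqref{Jbound} and \eqref{amgm},
\[
|J_aJ_b-t^\alpha|\leq\sigma\big(t^a(1-t)^b+(1-t)^at^b+2^{-\alpha}\big)\leq3\sigma\Lambda .
\]
Finally, $2(a+1)(b+1)+3\leq3\alpha^2$, since $\alpha\geq2$.
\end{proof}

\section{Existence of a nearby correlation matrix}
The principal kernel need not be positive definite, since $[\omega(x)-\omega(y)]$ is not a function of $x$ minus a function of $y$. It becomes such a difference once we cut the circle and measure all phases from the cut. This changes the entries for pairs of points on opposite sides of the cut. We choose the cut, as a function of the Gaussians, so that these pairs have little weight.

\begin{theorem}\label{main}
Let $a\geq b\geq1$ with $a-b$ an integer. Let $M$ be a real or complex $N\times N$ correlation matrix, and let $w_1,\dots,w_N\geq0$ have sum $1$. There is an $N\times N$ complex correlation matrix $P=(p_{jk})$ such that
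\begin{equation}\label{repair}
\sum_{j,k}w_jw_k\,|f_{a,b}(m_{jk})-p_{jk}|\leq150\,\alpha^2\sigma\Lambda .
\end{equation}
Consequently, every positive semidefinite matrix $A$, of any size, satisfies
\begin{equation}\label{traceineq}
\lmin(f_{a,b}[A])\geq-150\,\alpha^2\sigma\Lambda\,\tr f_{a,b}[A].
\end{equation}
\end{theorem}

Call a triple of angles $(\omega_1,\omega_2,\omega_3)$ {\bf balanced} if $0$ lies in the convex hull of $e^{i\omega_1},e^{i\omega_2},e^{i\omega_3}$. For an angle $\omega$, put
\[
g_\omega=\frac{g+e^{-i\omega}g'}{\sqrt2},
\]
which is again a standard complex Gaussian vector. The following lemma is the source of the sharp rate.

\begin{lemma}\label{balanced}
Let $h\geq0$ be a measurable function on $\C^n$, and put $H(\omega)=h(g_\omega)$. For every fixed balanced triple,
\[
\E\big[H(\omega_1)H(\omega_2)\,1_{\{H(\omega_3)\geq\max(H(\omega_1),H(\omega_2))\}}\big]\leq\big(\E\,h(g)\big)^2 .
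\]
\end{lemma}
\begin{proof}
Choose $c_1,c_2,c_3\geq0$ with $\sum c_k=2$ and $\sum c_ke^{i\omega_k}=0$. By the triangle inequality each $c_k$ is at most the sum of the other two, so $c_k\leq1$. Since $c_3=(1-c_1)+(1-c_2)$, the random variable in the statement is at most $\prod_kH(\omega_k)^{c_k}$, where factors with $c_k=0$ are omitted. The maps $B_k(g,g')=g_{\omega_k}$ satisfy $B_kB_k^*=I$ and
\[
\sum_kc_kB_k^*B_k=\sum_k\frac{c_k}2\begin{pmatrix}I&e^{-i\omega_k}I\\e^{i\omega_k}I&I\end{pmatrix}=I .
\]
The claim now follows from Theorem \ref{BLthm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $m_{jk}=\langle x_j,x_k\rangle$ with unit vectors $x_j\in\C^n$. Let $z_j,z_j',\xi_j,\omega_j$ be the values at $x_j$ of the functions in \eqref{xi}. Put $L=2\lceil\sqrt\alpha\,\rceil$, so that $2\sqrt\alpha\leq L\leq3\sqrt\alpha$, and let $\Omega$ be the group of $L$ angles $\frac{2\pi}L\mathbb Z/2\pi\mathbb Z$. Define
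\[
H(\omega)=\sum_jw_j\,|\langle x_j,g_\omega\rangle|^\alpha,\qquad\text{so that}\qquad\E\,H(\omega)=\Gamma(1+\alpha/2).
\]
Let $o$ be the first point of $\Omega$, in some fixed order, at which $H$ attains its maximum over $\Omega$. We cut the circle opposite $o$, and set
\[
u_j=[\omega_j-o],\qquad p_{jk}=\E\,\big(\xi_je^{ibu_j}\big)\overline{\big(\xi_ke^{ibu_k}\big)} .
\]
Although $o$ is random, it is the same for all $j$, and $\E|\xi_je^{ibu_j}|^2=1$. Thus $P$ is a correlation matrix.

The numbers $u_j-u_k$ and $[\omega_j-\omega_k]$ agree if $|u_j-u_k|<\pi$. Otherwise they differ by $0$ or $\pm2\pi$. Hence
\begin{equation}\label{cuterror}
\sum_{j,k}w_jw_k\,|p_{jk}-Q(x_j,x_k)|\leq2\sigma\,\E\sum_{|u_j-u_k|\geq\pi}w_jw_k\,|\xi_j||\xi_k| .
\end{equation}

Round real numbers to $\frac{2\pi}L\mathbb Z$ by $\hat u=\frac{2\pi}L\lfloor\frac{Lu}{2\pi}+\frac12\rfloor$, and put $\hat\omega_j=o+\hat u_j\in\Omega$. Rounding is monotone. Since $L$ is even, it fixes $\pm\pi$ and commutes with translation by $\pi$. So if $u_j-u_k\geq\pi$, then
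\[
-\pi\leq\hat u_k\leq0\leq\hat u_j\leq\pi\qquad\text{and}\qquad\hat u_j-\hat u_k\geq\pi .
\]
The points $\hat\omega_j,\hat\omega_k,o$ then divide the circle into three arcs of length at most $\pi$. By symmetry in $j$ and $k$, the triple $(\hat\omega_j,\hat\omega_k,o)$ is balanced for every pair in the last sum of \eqref{cuterror}.

Next we compare $|\xi_j|$ with $H$. The numbers $z_j$ and $e^{i\omega_j}z_j'$ have the same argument, and $\hat\omega_j$ is within $\pi/L$ of $\omega_j$. Therefore
\[
\sqrt2\,|\langle x_j,g_{\hat\omega_j}\rangle|=|z_j+e^{i\hat\omega_j}z_j'|\geq(|z_j|+|z_j'|)\cos\frac\pi{2L}.
\]
By \eqref{amgm}, for each $\omega\in\Omega$,
\[
\sum_{j:\ \hat\omega_j=\omega}w_j|\xi_j|\leq D\,H(\omega),\qquad\text{where}\quad D=\frac{\Lambda\,2^{\alpha/2}\sec^\alpha(\pi/2L)}{\sqrt{\Gamma(a+1)\Gamma(b+1)}} .
\]
The last sum in \eqref{cuterror} is thus at most
\[
D^2\sum_{\substack{(\nu_1,\nu_2,\nu_3)\in\Omega^3\\ \text{balanced}}}H(\nu_1)H(\nu_2)\,1_{\{o=\nu_3\}} .
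\]
On the event $o=\nu_3$ we have $H(\nu_3)\geq\max(H(\nu_1),H(\nu_2))$. Applying Lemma \ref{balanced} to each of the at most $L^3$ triples bounds the right side of \eqref{cuterror} by $2\sigma L^3D^2\,\Gamma(1+\alpha/2)^2$.

It remains to estimate the constants. Since $\tan(\pi/2L)\leq2/L\leq\alpha^{-1/2}$, we have $\sec^{2\alpha}(\pi/2L)\leq(1+1/\alpha)^\alpha\leq e$. By \eqref{stirling} and $ab\geq\alpha/2$,
\[
\frac{\Lambda^2\,2^\alpha\,\Gamma(1+\alpha/2)^2}{\Gamma(a+1)\Gamma(b+1)}\leq\Lambda\,\frac{\alpha\,e^{1/(3\alpha)}}{2\sqrt{ab}}\leq\Lambda\sqrt\alpha .
\]
So \eqref{cuterror} is at most $54e\,\alpha^2\sigma\Lambda\leq147\,\alpha^2\sigma\Lambda$. Together with Lemma \ref{principal}, this proves \eqref{repair}.

For a nonzero vector $v$, take $w_j=|v_j|/\|v\|_1$. Since $v^*Pv\geq0$, we obtain
\begin{equation}\label{l1form}
v^*f_{a,b}[M]\,v\geq-150\,\alpha^2\sigma\Lambda\,\|v\|_1^2 .
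\end{equation}
A positive semidefinite matrix can be written as $A=(r_jr_km_{jk})$, with $r_j\geq0$ and $M$ a correlation matrix. Apply \eqref{l1form} to the vector $(r_j^\alpha v_j)$. By the Cauchy--Schwarz inequality, $(\sum_jr_j^\alpha|v_j|)^2\leq\|v\|_2^2\tr f_{a,b}[A]$, and \eqref{traceineq} follows.
\end{proof}

For the three real powers $f=\phi_\alpha,\ \psi_\alpha,\ t_+^\alpha$, put
\[
\sigma_f=|\sin(\pi\alpha/2)|,\quad|\cos(\pi\alpha/2)|,\quad1,
\]
respectively.

\begin{corollary}\label{real}
Let $\alpha\geq3$ and let $f$ be $\phi_\alpha$, $\psi_\alpha$ or $t_+^\alpha$. For every real correlation matrix $M$ and all weights $w_j\geq0$ with sum $1$, there is a real correlation matrix $P$ with
\[
\sum_{j,k}w_jw_k\,|f(m_{jk})-p_{jk}|\leq210\,\sigma_f\,\alpha^22^{-\alpha}.
\]
In particular, $\Delta(f)\leq210\,\sigma_f\,\alpha^22^{-\alpha}$.
\end{corollary}
\begin{proof}
For $\phi_\alpha$, take $a=b=\alpha/2$, so that $\Lambda=2^{-\alpha}$. For $\psi_\alpha$, take $a=(\alpha+1)/2$ and $b=(\alpha-1)/2$. Then
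\[
2^\alpha\Lambda=(1+1/\alpha)^a(1-1/\alpha)^b\leq e^{1/\alpha}\leq1.4 .
\]
In both cases replace $P$ by its real part. For $t_+^\alpha=(\phi_\alpha+\psi_\alpha)/2$, average the two matrices. The bound on $\Delta(f)$ follows as in \eqref{l1form}.
\end{proof}

\begin{remark}\label{unbiased}
The matrix $P$ cannot in general be taken to be $F[M]$ for a fixed $F(t)=\sum a_jt^j$ with $a_j\geq0$ and $F(1)=1$. To see this, let $\alpha=k+\frac12$ with $k\geq1$ an integer, and let $x=e^{-1/\alpha}$. The functional
\[
F\mapsto F(x^2)-(x^k+x^{k+1})F(x)+x^{2k+1}F(1)
\]
has norm at most $4$ and sends $t^\beta$ to $(x^\beta-x^k)(x^\beta-x^{k+1})$. This is nonnegative for integers $\beta$, and at most $-e^{-2}/(4\alpha^2)$ for $\beta=\alpha$. So $|F(t)-t^\alpha|\geq1/(120\alpha^2)$ for some $t\in[0,1)$, and we may take all off-diagonal entries of $M$ equal to this $t$. Thus the geometrically unbiased embeddings of \cite{DP}, in unrestricted rank, make a polynomially small error where Theorem \ref{main} makes an exponentially small one.
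\end{remark}

\section{Explicit lower bounds and the critical exponent}
Matrices of rank two already attain the exponential rates above.

\subsection{Real powers}
The next examples were used in \cite{BE,GKR} to disprove positivity. We need the size of the negative eigenvalue.

\begin{theorem}\label{polygon}
Let $\alpha\geq3$, let $f$ be $\phi_\alpha$ or $\psi_\alpha$, and suppose $\sigma_f\neq0$. Let $L$ be the integer in $(\alpha+2,\alpha+4)$ that is even if $f=\phi_\alpha$ and odd if $f=\psi_\alpha$. Put $M_L=(\cos(\pi(j-k)/L))_{j,k=1}^L$. Then $((-1)^j)_j$ is an eigenvector of $f[M_L]$, and its eigenvalue $\lambda$ satisfies
\[
\frac\lambda L\leq-\frac{\sigma_f\,2^{-\alpha}}{\pi(\alpha+2)^2}.
\]
Moreover, $\Delta(t_+^\alpha)\geq2^{-\alpha}/(9(\alpha+2)^2)$ for every $\alpha\geq3$.
\end{theorem}
\begin{proof}
By the choice of parity, $j\mapsto(-1)^jf(\cos(\pi j/L))$ has period $L$. So the vector is an eigenvector, and $\lambda$ is the sum of this function over a period. For $l\equiv L\pmod 2$, the Fourier coefficient $c_l$ of $f(\cos\theta)$ is the left side of \eqref{cauchy}. These coefficients are absolutely summable, and summing the Fourier series over the sample points gives
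\[
\frac\lambda L=\frac1{2L}\sum_{j=0}^{2L-1}(-1)^jf\Big(\cos\frac{\pi j}L\Big)=2\sum_{k\geq0}c_{(2k+1)L}.
\]
Put $s=(L-\alpha)/2\in(1,2)$, so that $\sin\pi s=-\sigma_f$. Applying \eqref{cauchy} with $s+kL$ in place of $s$, we get
\[
\frac\lambda L=-\frac{2\sigma_f}{\pi2^\alpha}\int_0^1\frac{u^{s-1}(1-u)^\alpha}{1-(-u)^L}\,du
\leq-\frac{\sigma_f}{\pi2^\alpha}\int_0^1u(1-u)^\alpha\,du .
\]
The last integral equals $1/((\alpha+1)(\alpha+2))$.

Finally, applying $t_+^\alpha$ to $\left(\begin{smallmatrix}M&-M\\-M&M\end{smallmatrix}\right)$ gives a matrix orthogonally similar to $\phi_\alpha[M]\oplus\psi_\alpha[M]$. Hence $\Delta(t_+^\alpha)\geq\frac12\max(\Delta(\phi_\alpha),\Delta(\psi_\alpha))$. One of $|\sin(\pi\alpha/2)|$ and $|\cos(\pi\alpha/2)|$ is at least $1/\sqrt2$, and $2\sqrt2\,\pi<9$.
\end{proof}

This completes the proof of \eqref{headline}. The eigenvector has entries $\pm1$, so $|\lambda|/L$ is also a lower bound for the mean absolute distance from $f[M_L]$ to any correlation matrix.

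\subsection{Complex powers}
\begin{theorem}\label{complexlower}
Let $a\geq b\geq1$ with $a-b$ an integer. Then
\[
\frac{\sigma\Lambda}{2\pi(\alpha+3)^3}\leq\Delta_{\C}(f_{a,b})\leq150\,\alpha^2\sigma\Lambda ,
\]
and the lower bound remains true if only matrices of rank at most two are allowed.
\end{theorem}
\begin{proof}
The upper bound is \eqref{traceineq}. For the lower bound, assume that $b$ is not an integer, and put $k=\lfloor b\rfloor+2$ and $s=k-b\in(1,2)$. We carry out the Funk--Hecke computation for $Y(y)=y_1^{d+k}\bar y_2^{\,k}$ on the unit sphere of $\C^2$.

Fix a unit vector $x$, and write $y=\bar\tau x+\zeta(-\bar x_2,\bar x_1)$, where $\tau=\langle x,y\rangle$. If $y$ is uniform on the sphere, then $u=|\tau|^2$ is uniform on $[0,1]$, we have $|\zeta|^2=1-u$, and the phase of $\zeta$ is uniform and independent of $\tau$. Averaging $f_{a,b}(\tau)Y(y)$ over that phase gives
\[
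Y(x)\,u^b\sum_{j=0}^k\binom{d+k}j\binom kj(u-1)^ju^{d+k-j}
=Y(x)\,\frac{u^b}{k!}\Big(\frac{\partial}{\partial u}\Big)^k\big(u^{d+k}(u-1)^k\big).
\]
Integrate by parts $k$ times in $u$; the boundary terms vanish. This shows that $Y$ is an eigenfunction of the kernel $f_{a,b}(\langle x,y\rangle)$, with eigenvalue
\[
\lambda=\binom bk\int_0^1u^a(1-u)^k\,du=-\frac{\sigma}\pi\cdot\frac{\Gamma(s)\,\Gamma(a+1)\Gamma(b+1)}{\Gamma(\alpha+s+2)} .
\]
Here $\Gamma(s)\geq1/2$ and $\Gamma(\alpha+s+2)\leq(\alpha+3)^3\Gamma(\alpha+1)$. Also, \eqref{stirling} and $ab\geq\alpha/2$ give $\Gamma(a+1)\Gamma(b+1)\geq\Lambda\,\Gamma(\alpha+1)$. Hence $\lambda\leq-\sigma\Lambda/(2\pi(\alpha+3)^3)$.

Take an equidistributed sequence $x_1,x_2,\dots$ on the sphere, and let $M$ be the Gram matrix of its first $N$ terms. The Rayleigh quotient of $f_{a,b}[M]/N$ at $(Y(x_j))_j$ tends to $\lambda$, which proves the lower bound.
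\end{proof}

\subsection{The critical exponent under shrinkage}
Fix one of the families $f=\phi_\alpha$ or $f=\psi_\alpha$. Let $\alpha_*(N,\eta)$ be the infimum of all $\alpha_0\geq0$ such that $(1-\eta)f[M]+\eta I$ is positive semidefinite for all $\alpha>\alpha_0$ and all real $N\times N$ correlation matrices $M$. The classical results say that $\alpha_*(N,0)=N-2$.

\begin{theorem}\label{critical}
There is an absolute constant $C$ such that, for $N\geq2$, $0<\eta\leq1/2$ and $\ell=\min\{N,\log_2(N/\eta)\}$,
\[
|\alpha_*(N,\eta)-\ell|\leq2\log_2\ell+C .
\]
\end{theorem}
\begin{proof}
Note that $\ell\geq2$. By \cite[Theorem 5.1]{Hiai}, $\phi_\alpha$ and $\psi_\alpha$ preserve positivity in size $N$ when $\alpha\geq N-2$. This gives the upper bound when $\ell=N$. Otherwise $2^\ell=N/\eta$. If $C$ is large enough and $\alpha\geq\ell+2\log_2\ell+C$, then $210\,\alpha^22^{-\alpha}\leq2^{-\ell}$, and Corollary \ref{real} and Lemma \ref{shrink} apply.

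For the lower bound, choose $\alpha\in\mathbb Z+\frac12$ with
\[
\ell-2\log_2\ell-6<\alpha\leq\ell-2\log_2\ell-5 .
\]
We may assume $\alpha\geq3$, since otherwise the claim holds with $C=9$. The integer $L$ of Theorem \ref{polygon} is at most $N$. Repeat each of the $L$ vectors defining $M_L$ exactly $\lfloor N/L\rfloor$ times, and add arbitrary unit vectors to reach size $N$. Since $\sigma_f=1/\sqrt2$, the resulting Gram matrix satisfies
\[
\lmin(f[M])\leq-\frac N2\cdot\frac{2^{-\alpha}}{\sqrt2\,\pi\ell^2}\leq-3N2^{-\ell}\leq-3\eta .
\]
As $\eta\leq1/2$, the shrunken matrix has a negative eigenvalue.
\end{proof}

\section{Optimal thresholding}
Let $K\subseteq[-1,1)$ be compact with $\varepsilon=\max K>0$. We score a function vanishing on $K$ by its value at a signal level $\rho\in(\varepsilon,1)$. Put
\[
\gamma(\rho)=\frac{\log\rho}{\log\varepsilon}\in(0,1),
\]
and define
\[
R_K(\rho,\delta)=\sup\{f(\rho):\ f(1)\leq1,\ f|_K=0,\ \Delta(f)\leq\delta\}.
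\]
No regularity is assumed of $f$. In contrast to \cite{DP}, the rank of the matrices is unrestricted.

\begin{theorem}\label{optimal}
Fix $K$ and $\rho$ as above, and let $\delta\to0$.
\begin{enumerate}
\item We have $R_K(\rho,\delta)\leq(1+o(1))\,\delta^{\gamma(\rho)}$. If a family of admissible functions $f_\delta$ satisfies $f_\delta(\rho)\sim\delta^{\gamma(\rho)}$, then $f_\delta(t)\sim\delta^{\gamma(t)}$ for every $t\in(\varepsilon,1)$.
\item If $\varepsilon>1/2$, then $R_K(\rho,\delta)\sim\delta^{\gamma(\rho)}$. This is attained for all $\rho$ at once by the soft thresholder
\[
T_\alpha(t)=\frac{(t_+^\alpha-\varepsilon^\alpha)_+}{1-\varepsilon^\alpha},
\]
for a choice of $\alpha$ with $\varepsilon^\alpha\sim\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be admissible. Testing $2\times2$ matrices gives $|f|\leq1+2\delta$. Let $u,v\in[0,1]$, and let $p,q\geq0$ have sum $1$. Consider $N$ unit vectors $r_je_0+\sqrt{1-r_j^2}\,e_j$, where $r_j=u$ for $\lfloor pN\rfloor$ indices and $r_j=v$ for the rest. Test $f[M]$ on the vector equal to $1$ on the first group and $-1$ on the second. Letting $N\to\infty$ gives
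\[
p^2f(u^2)-2pq\,f(uv)+q^2f(v^2)\geq-\delta(p+q)^2 .
\]
By homogeneity this holds for all $p,q\geq0$. Hence $f+\delta\geq0$ on $[0,1]$, and
\[
f(uv)\leq\delta+\sqrt{(f(u^2)+\delta)(f(v^2)+\delta)} .
\]
For $s\in[0,1]$ put $G(s)=\delta^{-s}(f(\varepsilon^s)+\delta)$. This function is bounded and nonnegative, with $G(0)\leq1+\delta$ and $G(1)=1$. It satisfies
\begin{equation}\label{convex}
G\Big(\frac{r+s}2\Big)\leq\frac{G(r)+G(s)}2+2\delta^{1-(r+s)/2}.
\end{equation}
Each $s\in[0,1)$ is the midpoint of the fractional part $\{2s\}$ and one of $0,1$. Iterating \eqref{convex} therefore gives
\[
G(s)\leq1+\delta+\sum_{j\geq0}2^{1-j}\,\delta^{1-\{2^js\}} .
\]
For fixed $s$, the right side does not depend on $f$, and it tends to $1$ by dominated convergence. Taking $s=\gamma(\rho)$ proves the bound in (1).

For a family $f_\delta$, let $S$ be the set of $s\in(0,1)$ at which $G(s)\to1$. If $s\in S$ and $s\pm h\in(0,1)$, then \eqref{convex} and the bound just proved show that $s\pm h\in S$. Repeating this, we find that $S=(0,1)$ whenever $S$ is nonempty. This completes (1).

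For (2), note that $T_\alpha$ vanishes on $[-1,\varepsilon]$, that $T_\alpha(1)=1$, and that $|T_\alpha(t)-t_+^\alpha|\leq\varepsilon^\alpha$. Changing each entry of an $N\times N$ matrix by at most $\varepsilon^\alpha$ moves its eigenvalues by at most $N\varepsilon^\alpha$. So Corollary \ref{real} gives
\[
\Delta(T_\alpha)\leq\varepsilon^\alpha+210\,\alpha^22^{-\alpha}.
\]
For small $\delta$, choose $\alpha\geq3$ so that the right side equals $\delta$. Since $\varepsilon>1/2$, we have $\varepsilon^\alpha\sim\delta$, and $T_\alpha(\rho)\sim\rho^\alpha\sim\delta^{\gamma(\rho)}$.
\end{proof}

The convexity argument in (1) is an approximate form of the multiplicative convexity in \cite{Horn}. The exponent $\gamma$ arises from log-convexity in a similar way in locality-sensitive hashing \cite{OWZ}.

\begin{corollary}\label{finite}
Fix $K$ with $\varepsilon>1/2$, and fix $\rho\in(\varepsilon,1)$. Consider all rules $M\mapsto(1-\eta)f[M]+\eta I$, with $f(1)=1$, $f|_K=0$ and $0\leq\eta<1$, that send every real $N\times N$ correlation matrix to a correlation matrix. As $N\to\infty$, the supremum of the values to which they send an off-diagonal entry $\rho$ lies between
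\[
\big(\tfrac12-o(1)\big)N^{-\gamma(\rho)}\qquad\text{and}\qquad(1+o(1))\,N^{-\gamma(\rho)} .
\]
\end{corollary}
\begin{proof}
By Lemma \ref{shrink}, any such rule has $\Delta((1-\eta)f)\leq1/(N-1)$, so Theorem \ref{optimal}(1) gives the upper bound. For the lower bound, take $\eta=1/2$ and the function $T_\alpha$ corresponding to $\delta=1/N$.
\end{proof}

\begin{remark}
If $K\subseteq[-\varepsilon,\varepsilon]$, truncated integer powers already give the order $\delta^{\gamma(\rho)}$, for every $\varepsilon$, by the Schur product theorem. For the one-sided sets $K=[-1,\varepsilon]$ of Delsarte's method, no truncation of a power series with nonnegative coefficients at error $\mathcal O(\delta)$ does so. Indeed, suppose that $F$ is such a series, with $F(1)\leq2$ and $|F|\leq C\delta$ on $K$. Then $|F|\leq C\delta$ on the circle $|z|=\varepsilon$ as well. Apply the two-constants theorem in the annulus $\varepsilon<|z|<1$ slit along the negative axis. It gives $F(\rho)=\mathcal O(\delta^{\gamma'})$, where $\gamma'$ is the harmonic measure at $\rho$ of the inner circle together with the slit, and $\gamma'>\gamma(\rho)$. The gap is numerically very small, but it is a gap in the exponent.
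\end{remark}

\section{Conjectures and remarks}
Our proof replaces the errors at the cut by their absolute values, and it does not identify the power of $\alpha$ in \eqref{headline}. We expect the lower bound to be closer to the truth.

\begin{conjecture}
As $\alpha\to\infty$ outside the even integers, the matrices $M_L$ of Theorem \ref{polygon} are asymptotically extremal, that is, $\Delta(\phi_\alpha)\sim|\lambda|/L$.
\end{conjecture}

Our real examples have entries of both signs. For matrices with nonnegative entries the upper bound still applies, but applying Theorem \ref{polygon} with exponent $2\alpha$ to the entrywise square of $M_L$ gives a lower bound with rate only $4^{-\alpha}$. We do not know the rate in that class.

\subsection{Small thresholds}
The restriction $\varepsilon>1/2$ in Theorem \ref{optimal}(2) reflects a real change in the behavior of truncated powers. For $\varepsilon<1/2$, Theorem \ref{polygon} shows that $\Delta(T_\alpha)$ is $2^{-\alpha}$ up to a polynomial factor, which is exponentially larger than $\varepsilon^\alpha$. Other functions may do better. We have not determined the order of $R_K$ when $\max K\leq1/2$ and $\min K<-\max K$.

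\subsection{Majorants}
Inequality \eqref{l1form} also applies to positive definite functions on groups. Let $f$ and $F$ be trigonometric polynomials on a compact abelian group, with $|\hat f|\leq\hat F$. The Hardy--Littlewood inequality $\|f\|_p\leq\|F\|_p$ holds for even $p$, and Boas \cite{Boas} showed that it fails for all other $p>2$. Theorem \ref{main} limits the failure: for $p\geq2$,
\[
\|f\|_p^p\leq\|F\|_p^p+300\,p^2\,|\sin(\pi p/2)|\,2^{-p}\,\|F\|_\infty^p .
\]
To see this, normalize so that $F(0)=\|F\|_\infty=1$. On two copies of the group, the kernel
\[
\begin{pmatrix}F(x-y)&f(x-y)\\ \overline{f(y-x)}&F(x-y)\end{pmatrix}
\]
is positive semidefinite with unit diagonal. By continuity, \eqref{l1form} extends from vectors to measures. Apply it with $a=b=p/2$ to the measure that is Haar probability measure on the first copy and its negative on the second.

\end{document}
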